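\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\textbf{Min-Max Closures of High-Dimensional Samples with applications to Totally Positive Density Estimation}}
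\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The totally positive kernel density estimator of Zartash and Robeva places a Gaussian bump at every point of the min-max closure of $n$ samples in $\R^d$. We ask what it estimates when $d$ grows with $n$. Our main result treats conditionally i.i.d.\ coordinates and $d=e^{\alpha n+o(n)}$. Take a longest interval $[s,t]$ such that falling below the $s$-quantile and falling below the $t$-quantile have conditional mutual information at least $\alpha$. Then the closure has $((t-s+o(1))n)^d$ points. If the interval is unique and has positive length, the marginals of the estimator converge to products of the true marginal, trimmed at these two quantiles. For independent coordinates we follow the estimator through all dimensions: its marginals are consistent exactly when $\log d=o(n)$, and they collapse onto the median once $d\geq 2^{n-o(n)}$. In this case we also show that the closure has order $n^d$ exactly when $d=O(\sqrt n)$, and we trace its size up to that of the free distributive lattice.
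\end{abstract}

\section{Introduction}

This paper concerns the effect of dimension on a density estimator that is designed to be totally positive. A density $f$ on $\R^d$ is called MTP$_2$ if
$$f(x)f(y)\leq f(x\wedge y)f(x\vee y)\qquad\text{for all }x,y\in\R^d,$$
with minimum and maximum taken in each coordinate. Zartash and Robeva~\cite{ZR} close an i.i.d.\ sample $X=\{X_1,\dots,X_n\}$ under $\wedge$ and $\vee$. On the resulting \emph{min-max closure} $\MM(X)$ they build the \emph{totally positive kernel density estimator} (TPKDE)
$$\hat f(x)=\frac1{|\MM(X)|}\sum_{y\in \MM(X)}(2\pi h^2)^{-d/2}e^{-\|x-y\|^2/2h^2},$$
and they prove that it is always MTP$_2$.

Recording further coordinates of the same $n$ samples does not change the projection of $\MM(X)$ onto the old coordinates. It does change how many points lie over each projected point, and so it changes the marginals of $\hat f$. This leads to our question:
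\begin{center}
\emph{What does the TPKDE report about a few coordinates when many others are recorded?}
\end{center}
The two extremes look very different. For fixed $d$ and a positive density, the closure is nearly a full grid of $n^d$ points. For enormous $d$ it is the free distributive lattice on $n$ generators.

Our main result (cf.\ Theorem~\ref{thm:main}) shows that in between, the estimator trims the data. We assume that the coordinates are i.i.d.\ given a latent variable, as in the equicorrelated Gaussian model. A typical point of $\MM(X)$ then has almost all its coordinates in a window of quantiles. The window is obtained by comparing a mutual information with the rate $(\log d)/n$, and its length determines the size of the closure. For independent coordinates it shrinks to the median as the rate approaches $\log 2$. We show that the estimator stays at the median in all larger dimensions (cf.\ Theorem~\ref{thm:collapse}), and we compute the size of the closure on finer scales (cf.\ Theorem~\ref{thm:size}).

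\subsection{Related work}

The min-max closure also appears in the work of Robeva, Sturmfels, Tran and Uhler~\cite{RSTU} on maximum likelihood estimation. Both~\cite{RSTU} and~\cite{ZR} suggest that it has order $n^d$ and that the added points may speed up convergence. The conjecture of~\cite{ZR} that standard Gaussian convolution preserves MTP$_2$ follows from a result of Karlin and Rinott~\cite{KR}, as pointed out and extended by Madiman, Melbourne and Roberto~\cite{MMR}. We know of no earlier analysis of the random closure or of the TPKDE in growing dimension. Ordinary kernel estimators have been studied in the opposite regime, where $n$ is exponential in $d$~\cite{BM}.

Sublattices of $\R^d$ are determined by their two-dimensional projections~\cite{BP,Top}. Together with Birkhoff duality, this identifies $\MM(X)$ with the antichains of a union of $d$ maximal chains in the Boolean lattice. Cz\'edli~\cite{Cze} uses the same duality, with a Sperner theorem of Griggs, Stahl and Trotter~\cite{GST}, to find the least number of generators of a power of a chain. For the whole Boolean lattice, counting antichains is Dedekind's problem, and the case $c=\infty$ of Theorem~\ref{thm:size}(d) amounts to Kleitman's theorem~\cite{Kle}.

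The closest probabilistic results concern the largest antichain in a random family that contains each set independently with a fixed probability. They are due to Kohayakawa and Kreuter~\cite{KK}, Osthus~\cite{Ost}, Balogh, Mycroft and Treglown~\cite{BMT}, and Collares Neto and Morris~\cite{CM}. The principle that a sparser family can use more central layers comes from this work, as do the thresholds in Theorem~\ref{thm:size}(c). We use the container algorithm of Kleitman and Winston~\cite{KW}, its two-stage form from~\cite{BMT} (see also~\cite{BTW}), and the counting of comparable pairs along random chains (see~\cite{NSS}). In our setting whole chains are sampled, their law need not be uniform, and we must locate a typical antichain. For this we combine weighted containers with the joint typicality method of channel coding~\cite{CT}.

\subsection{Organization}

Section~\ref{sec:window} defines the window and states the main theorem. Section~\ref{sec:anti} translates the problem into one about antichains and deduces the theorem from two counting propositions, which are proved in Section~\ref{sec:props}. Section~\ref{sec:ext} treats independent coordinates in all dimensions, and Section~\ref{sec:concl} lists what remains open. Two proofs are placed in the appendices.

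\section{The Information Window of the TPKDE}\label{sec:window}

Throughout, $n\to\infty$ and $d=d(n)$. Limits of random quantities are in probability, and logarithms are natural unless marked. We call $(X_{1j},\dots,X_{nj})$ the $j$-th \emph{column} of the sample. Almost surely no column has ties, so we identify each point of $\MM(X)$ with its vector of ranks $K\in[n]^d$. We write $M=|\MM(X)|$, we let $Q$ be the uniform distribution on $\MM(X)$, and we let $\hat f_m$ be the marginal of $\hat f$ on the first $m$ coordinates.

Our model is as follows. The samples have i.i.d.\ latent variables $Z_1,\dots,Z_n$, distributed as $Z$. Given $Z_i=z$, the coordinates of $X_i$ are i.i.d.\ with density $p_z$. All $p_z$ are positive on one open interval and vanish outside it. Neither the $p_z$ nor the law of $Z$ depend on $n$. Let $p$ and $F$ be the marginal density and distribution function of a coordinate. Put $U_{ij}=F(X_{ij})$, which is uniform on $[0,1]$, and $G_z(u)=\PP(U_{ij}\leq u\mid Z_i=z)$.

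For $0\leq s\leq t\leq1$, the mutual information of $\one\{U_{ij}\leq s\}$ and $\one\{U_{ij}\leq t\}$ given $Z_i$ equals
$$I(s,t)=\E\,\iota(G_Z(s),G_Z(t)),\qquad \iota(a,b)=(b-a)\log(b-a)-b\log b-(1-a)\log(1-a).$$
For $0<a<b<1$ we have
\begin{equation}\label{eq:deriv}
\partial_a\iota=\log\frac{1-a}{b-a}>0,\qquad \partial_b\iota=\log\frac{b-a}{b}<0 .
\end{equation}
Each $G_z$ is a homeomorphism of $[0,1]$. Hence $I$ is continuous, vanishes exactly when $s=0$ or $t=1$, and strictly increases when an interval $[s,t]\subset(0,1)$ is shrunk.

\begin{definition}
An interval $[s,t]\subseteq[0,1]$ is \emph{admissible at rate} $\alpha\geq0$ if $I(s,t)\geq\alpha$. An admissible interval of maximal length is a \emph{window}. We denote its length by $w(\alpha)$, and put $w(\alpha)=0$ if no interval is admissible. The \emph{critical rate} is $\alpha_c=\max_tI(t,t)\in(0,\log2]$.
\end{definition}

Thus $w(\alpha)>0$ exactly when $\alpha<\alpha_c$, and the only window at rate $0$ is $[0,1]$.

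\begin{theorem}\label{thm:main}
Suppose that $(\log d)/n\to\alpha\in[0,\infty)$.
\begin{enumerate}
\item[(a)] We have $M^{1/d}/n\to w(\alpha)$.
\item[(b)] Let $\alpha<\alpha_c$, and let $S$ be the union of all windows. Then $Q(\operatorname{dist}(K_1/n,S)\geq\eta)\to0$ for every $\eta>0$.
\item[(c)] Let $\alpha<\alpha_c$, and suppose that there is only one window $[s,t]$. If $m\leq d$ is fixed, $h\to0$ and $nh\to\infty$, then
$$\int_{\R^m}\Big|\hat f_m(x)-\prod_{j=1}^m p^{\alpha}(x_j)\Big|\,dx\to0,\qquad\text{where}\quad p^\alpha(x)=\frac{p(x)\,\one\{s\leq F(x)\leq t\}}{t-s}.$$
\end{enumerate}
\end{theorem}

The proof is at the end of Section~\ref{sec:anti}. For $0<\alpha<\alpha_c$ the set $S$ is a compact subset of $(0,1)$, so the estimator loses both tails whether or not the window is unique. Uniqueness does hold for exchangeable MTP$_2$ Gaussians, as we prove in Appendix~\ref{app:gauss}.

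\begin{proposition}\label{prop:gauss}
Let the coordinates be i.i.d., or jointly Gaussian with standard marginals and common correlation $\rho\in[0,1)$. For every $\alpha<\alpha_c$ the only window is $[s,1-s]$, where $s\in[0,\frac12)$ solves $I(s,1-s)=\alpha$.
\end{proposition}

\begin{example}
For i.i.d.\ coordinates we have $I=\iota$ and $\alpha_c=\log2$, and $s$ solves
$$(1-2s)\log(1-2s)-2(1-s)\log(1-s)=\alpha .$$
For small $\alpha$ this gives $s\sim\sqrt\alpha$. At $d=\lceil(32/27)^{n/2}\rceil$ we get $s=\frac14$. The closure then has $(n/2+o(n))^d$ points, and the TPKDE retains only the interquartile range of each coordinate.
\end{example}

\begin{remark}
The product form of the limit is already present for fixed $d$, where it is elementary. Let the true density be any positive density on $\R^d$, and fix $\varepsilon>0$. With high probability, for all $j\ne j'$ some sample is among the $\varepsilon n$ smallest in column $j$ and among the $\varepsilon n$ largest in column $j'$. By Lemma~\ref{lem:structure} below, $\MM(X)$ then contains all rank vectors in $[\varepsilon n,(1-\varepsilon)n]^d$. So $M/n^d\to1$, and $\hat f$ is asymptotically a product of one-dimensional kernel estimators. Contrary to what the experiments in~\cite{ZR} suggest, the TPKDE is therefore inconsistent in $L^1$ for every positive density that is not a product.
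\end{remark}

\section{Min-Max Closures and Antichains}\label{sec:anti}

Let $C_j(k)\subseteq[n]$ be the set of indices of the $k$ smallest entries of column $j$. Let $\cV$ be the family of nonempty proper subsets of $[n]$, ordered by inclusion. Each column gives a chain $C_j=\{C_j(1),\dots,C_j(n-1)\}$ in $\cV$, and we put $\cP=C_1\cup\dots\cup C_d$. We need the classical description of sublattices in the following form.

\begin{lemma}\label{lem:structure}
A rank vector $K$ lies in $\MM(X)$ if and only if
\begin{equation}\label{eq:member}
C_j(K_j)\not\subseteq C_{j'}(K_{j'}-1)\qquad\text{for all }j\neq j'.
\end{equation}
Moreover, $K_j=\min\{k: C_j(k)\in\cU\text{ or }k=n\}$ defines a bijection from the up-sets $\cU$ of $\cP$ to $\MM(X)$. In particular, $M$ is the number of antichains in $\cP$.
\end{lemma}

\begin{proof}
Let $y$ be the point with ranks $K$. The condition for $(j,j')$ says that some sample $x^{jj'}$ lies in $\{x:x_j\leq y_j,\ x_{j'}\geq y_{j'}\}$, which is automatic for $j=j'$. The complement of this set is min-max closed and omits $y$, so the condition is necessary. It is sufficient because $y=\bigvee_{j'}\bigwedge_jx^{jj'}$.

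The vector $K$ of an up-set satisfies~\eqref{eq:member} and determines the up-set. Conversely, if $K$ satisfies~\eqref{eq:member}, then $\{A\in\cP:A\supseteq C_j(K_j)\text{ for some }j\}$ is an up-set with vector $K$. Finally, up-sets correspond to antichains by taking minimal elements.
\end{proof}

Coordinate projections commute with $\wedge$ and $\vee$. So $\MM(X)$ projects \emph{onto} the closure formed from any subset of the columns, and we may discard columns when bounding $M$ from below.

\begin{proposition}\label{prop:lower}
If $(\log d)/n\to\alpha<\alpha_c$, then $M^{1/d}/n\geq w(\alpha)-o_\PP(1)$.
\end{proposition}

To locate a typical point, we prove the matching upper bound with weights. For a continuous $\psi:[0,1]\to[1,2]$ put
$$M_\psi=\sum_{K\in\MM(X)}\prod_{j=1}^d\psi(K_j/n),\qquad w_\psi(\alpha)=\max\Big\{\int_s^t\psi: I(s,t)\geq\alpha\Big\},$$
where the maximum of the empty set is $0$.

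\begin{proposition}\label{prop:upper}
If $(\log d)/n\to\alpha\in[0,\infty)$, then $M_\psi^{1/d}/n\leq w_\psi(\alpha)+o_\PP(1)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $w=w(\alpha)$. Part (a) follows from the two propositions with $\psi\equiv1$.

(b) Let $O=\{u\in[0,1]:\operatorname{dist}(u,S)<\eta/2\}$. The admissible intervals not contained in $O$ form a compact set that contains no window. Their lengths are therefore at most $w-\theta$ for some $\theta\in(0,1]$. Choose a continuous $\psi:[0,1]\to[1,1+\theta]$ that equals $1$ on $O$ and equals $1+\theta$ at distance at least $\eta$ from $S$. Since $(1+\theta)(w-\theta)\leq w$, we have $w_\psi(\alpha)=w$. Jensen's inequality and the two propositions give
\begin{equation}\label{eq:local}
\frac{\log(1+\theta)}d\sum_{j=1}^dQ(\operatorname{dist}(K_j/n,S)\geq\eta)\leq\frac1d\log\frac{M_\psi}{M}=o_\PP(1).
\end{equation}
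The left side is bounded, so its expectation tends to $0$. Since the columns are exchangeable, all terms of the sum have the same expectation. This proves (b).

(c) For $\eta\in(0,1)$ let $B_\eta=\{k\in[n]:\operatorname{dist}(k/n,[s,t])<\eta\}$. Let $\pi$ be the mixture of the uniform distributions on $B_\eta$ and on $[n]$ with weights $1-\eta$ and $\eta$. Then
$$-\log\pi(k)\leq\log\frac{|B_\eta|}{1-\eta}+\one\{k\notin B_\eta\}\log\frac n{\eta|B_\eta|},$$
and the last logarithm is bounded in $n$. By (a) and~\eqref{eq:local}, the relative entropy satisfies
$$\frac1dD(Q\,\|\,\pi^{\otimes d})=-\frac{\log M}d-\frac1d\sum_j\E_Q\log\pi(K_j)\leq\delta_\eta+o_\PP(1),\qquad\delta_\eta=\log\frac{w+2\eta}{(1-\eta)w}.$$
Choose $\lfloor d/m\rfloor\geq d/2m$ disjoint blocks of $m$ coordinates. Relative entropy with respect to a product measure is superadditive over blocks. By Pinsker's inequality, the average total variation distance of the block marginals of $Q$ from $\pi^{\otimes m}$ is thus at most $\sqrt{m\delta_\eta}+o_\PP(1)$. We take expectations, use exchangeability, and let $\eta\to0$. It follows that the law of $(K_1,\dots,K_m)$ under $Q$ is within $o_\PP(1)$, in total variation, of the uniform distribution on $\{k:s\leq k/n\leq t\}^m$.

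Convolution does not increase total variation. Hence $\hat f_m$ is within $o_\PP(1)$ in $L^1$ of a product of $m$ one-dimensional kernel estimators, where the $j$-th uses the entries of column $j$ with ranks in $[sn,tn]$. Up to $o_\PP(n)$ exceptions, these are the entries with $U_{ij}\in[s,t]$. Given their number, which is $(w+o_\PP(1))n$, the latter entries are i.i.d.\ with density $p^\alpha$. A one-dimensional kernel estimator with $h\to0$ and $nh\to\infty$ is $L^1$-consistent for every density~\cite{Dev}, and (c) follows.
\end{proof}

\section{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:upper}}\label{sec:props}

Given $\mathbf Z=(Z_1,\dots,Z_n)$, the columns are i.i.d. Without conditioning, the pairs $(Z_i,U_{ij})$ in a fixed column $j$ are i.i.d. We use both facts. Write $A_j(u)=\{i:U_{ij}\leq u\}$.

For $0<s\leq t<1$, put $a=G_z(s)$ and $b=G_z(t)$, and define
$$\ell_z(1,1)=-\log b,\qquad\ell_z(0,0)=-\log(1-a),\qquad\ell_z(0,1)=\log\frac{b-a}{(1-a)b}.$$
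The last value is not needed when $s=t$. Given $Z_i=z$, the function $e^{\ell_z}$ is the ratio of the joint law of $(\one\{U_{ij}\leq s\},\one\{U_{ij}\leq t\})$ to the product of its marginals. The mean of $\ell_z$ under the joint law is $\iota(a,b)$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By shrinking a window slightly, we find $0<s<t<1$ with $I(s,t)>\alpha$ and with $t-s$ as close to $w(\alpha)$ as we wish. Let $E=\{z:\min(a,b-a,1-b)\geq\kappa\}$. For sufficiently small $\kappa,\varepsilon>0$,
$$\E\big[\iota(G_Z(s),G_Z(t))\one_E(Z)\big]\geq\alpha+3\varepsilon .$$
For $z\in E$ set $g_z(0)=0$, $g_z(1)=\ell_z(1,1)-\ell_z(0,1)$ and $g'_z(y)=\ell_z(0,y)$. Then $\ell_z(x,y)=g_z(x)+g'_z(y)$ whenever $x\leq y$. For $z\notin E$ set $g_z=g'_z=0$. These functions are uniformly bounded. Put
$$\sigma_j=\sum_ig_{Z_i}(\one\{U_{ij}\leq s\}),\qquad\sigma'_j=\sum_ig'_{Z_i}(\one\{U_{ij}\leq t\}),$$
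so that $\E\sigma_j+\E\sigma'_j\geq(\alpha+3\varepsilon)n$. For $j\neq j'$ we have
\begin{equation}\label{eq:pack}
\E\big[\one\{A_j(s)\subseteq A_{j'}(t)\}\,e^{\sigma_j+\sigma'_{j'}}\,\big|\,\mathbf Z\big]\leq1.
\end{equation}
Indeed, the left side factors over $i$. The $i$-th factor equals $1$ if $Z_i\in E$, and is a probability otherwise.

Call column $j$ \emph{typical} if $\sigma_j\geq\E\sigma_j-\varepsilon n$, $\sigma'_j\geq\E\sigma'_j-\varepsilon n$, and at least $(t-s-\varepsilon)n$ of the $U_{ij}$ lie in $(s,t]$. By Hoeffding's inequality this fails with probability exponentially small in $n$. By~\eqref{eq:pack}, the probability that $j$ and $j'$ are typical and $A_j(s)\subseteq A_{j'}(t)$ is at most $e^{-(\alpha+\varepsilon)n}$.

Let $J$ be the set of typical $j$ such that $A_j(s)\not\subseteq A_{j'}(t)$ for all typical $j'\neq j$. Then $\PP(j\notin J)$ is exponentially small, so $|J|\geq(1-1/n)d$ with high probability. Every choice of ranks $|A_j(s)|<K_j\leq|A_j(t)|$, $j\in J$, satisfies~\eqref{eq:member} on $J$. Hence $M\geq((t-s-\varepsilon)n)^{|J|}$. Since $n^{1/n}\to1$, the proposition follows.
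\end{proof}

The upper bound must exclude all other ways of using the columns, including those in which the range of $K_j$ depends on column $j$. We first prove a lemma for i.i.d.\ chains $C_1,\dots,C_d$ with an arbitrary law. Put $\lambda(A)=\PP(A\in C_1)$ and $\lambda(\cF)=\sum_{A\in\cF}\lambda(A)$, so that $\lambda(\cV)=n-1$. Call $\cF\subseteq\cV$ \emph{$\tau$-sparse} if $\lambda(\{B\in\cF:B\supseteq A\})\leq\tau$ for every $A\in\cF$. In that case
\begin{equation}\label{eq:sparse}
\sum_{A,B\in\cF,\ A\subseteq B}\lambda(A)\lambda(B)\leq\tau\lambda(\cF).
\end{equation}
Give each antichain $\cA$ the weight $\prod_j\omega_j$, where $\omega_j=\psi(|A|/n)$ if $C_j\cap\cA=\{A\}$, and $\omega_j=\max\psi$ if $C_j\cap\cA=\emptyset$. Let $W(\cF)$ be the total weight of the antichains in $\cP\cap\cF$. For $\psi\equiv1$ this is their number. If a minimal element $A$ of an up-set lies on $C_j$, then $K_j=|A|$. Therefore $M_\psi\leq W(\cV)$.

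\begin{lemma}\label{lem:cont}
Let $\cF\subseteq\cV$ and $\tau>0$.
\begin{enumerate}
\item[(i)] Every antichain $\cA\subseteq\cF$ has a subfamily $\cS$ with $|\cS|\leq\lambda(\cF)/\tau$ such that $\cA\setminus\cS$ lies in a $\tau$-sparse family $\cF(\cS)\subseteq\cF$. This family depends on $\cA$ only through $\cS$.
\item[(ii)] If $d\tau\geq1$, then $\E W(\cF)\leq(2ed\tau)^{\lambda(\cF)/\tau}\max\E W(\cF')$, where $\cF'$ ranges over the $\tau$-sparse subfamilies of $\cF$.
\item[(iii)] We have $\E W(\cF)\leq\big(\max\psi+\sum_{A\in\cF}\lambda(A)\psi(|A|/n)\big)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a linear order on $\cV$, and start with the family $\cF$ and with $\cS=\emptyset$. While the current family is not $\tau$-sparse, take the first member $A$ that violates the definition. If $A\notin\cA$, delete it. If $A\in\cA$, add it to $\cS$ and delete all $B\supseteq A$. A step of the second kind removes $\lambda$-mass greater than $\tau$, and it removes no other member of $\cA$. Let $\cF(\cS)$ be the final family. A queried set lies in $\cA$ exactly when it lies in the final $\cS$, so the run can be reconstructed from $\cS$.

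(ii) Let $\cA\subseteq\cP\cap\cF$ be an antichain, and choose a chain $C_j$ through each member of $\cS$. These chains are distinct and contain no member of $\cA\setminus\cS$. So $\cA\setminus\cS$ is an antichain in $\cF(\cS)$ carried by the remaining chains. The weight of $\cA$ is at most $2^{|\cS|}$ times the weight of $\cA\setminus\cS$ computed from those chains. They are independent of any specified set of chosen chains, and adding chains can only increase $W$. Summing over $\cS$ and over the choices of chains gives
$$\E W(\cF)\leq\sum_{\cS}(2d)^{|\cS|}\Big(\prod_{A\in\cS}\lambda(A)\Big)\E W(\cF(\cS)).$$
With $\mu=\lambda(\cF)/\tau$, the coefficients sum to at most $\sum_{k\leq\mu}(2d\tau\mu)^k/k!\leq(2d\tau)^\mu e^\mu$.

(iii) An antichain in $\cP$ is determined by its intersections with the chains. Hence
$$W(\cF)\leq\prod_j\Big(\max\psi+\sum_{A\in\cF\cap C_j}\psi(|A|/n)\Big),$$
and the factors are independent.
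\end{proof}

It remains to show that a sparse family meets most chains inside an almost admissible interval.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For $\alpha=0$ the bound $M_\psi\leq(\sum_k\psi(k/n))^d$ suffices. Let $\alpha>0$, and fix $0<\varepsilon<\alpha/2$. We apply Lemma~\ref{lem:cont} conditionally on $\mathbf Z$, with $\lambda(A)=\PP(A\in C_1\mid\mathbf Z)$ and $\tau=n^2/d$.

Consider one column, drop its index, and set
$$L_{s,t}=\sum_i\ell_{Z_i}(\one\{U_i\leq s\},\one\{U_i\leq t\}).$$
Without conditioning, the summands are i.i.d.\ with mean $I(s,t)$. They satisfy $\E e^{-\ell}\leq1$ and
$$\E e^{\ell}=\E\Big[\frac ab+\frac{1-b}{1-a}+\frac{(b-a)^2}{(1-a)b}\Big]\leq3 .$$
By Bernstein's inequality, $\PP(L_{s,t}>n(I(s,t)+\varepsilon))\leq e^{-cn}$ with $c>0$ depending only on $\varepsilon$.

Let $T=\{l/n^4:0<l<n^4,\ l\in\mathbb Z\}$. Call the column \emph{regular} if
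\begin{enumerate}
\item each member of its chain equals $A(u)$ for some $u\in T$;
\item $\big||A(u)|-un\big|\leq\varepsilon n$ for all $u\in T$;
\item $L_{s,t}\leq n(I(s,t)+\varepsilon)$ for all $s\leq t$ in $T$.
\end{enumerate}
The first condition holds unless two of the $U_i$ lie in one cell $((l-1)/n^4,l/n^4]$, which has probability at most $n^{-2}$. The other two fail with exponentially small probability. Thus $\PP(\text{not regular}\mid\mathbf Z)=o_\PP(1)$.

Now fix $\mathbf Z$ and a $\tau$-sparse family $\cF$. For $A\subseteq B$ in $\cV$, the variable $L_{s,t}$ is constant on the event $\{A(s)=A,\ A(t)=B\}$. If this event is possible, then with that constant value
$$\PP(A(s)=A,\,A(t)=B\mid\mathbf Z)=e^{L_{s,t}}\,\PP(A(s)=A\mid\mathbf Z)\,\PP(A(t)=B\mid\mathbf Z)\leq e^{L_{s,t}}\lambda(A)\lambda(B).$$
Call a regular column \emph{bad} if $A(s),A(t)\in\cF$ for some $s\leq t$ in $T$ with $I(s,t)<\alpha-2\varepsilon$. By~\eqref{eq:sparse} and a union bound over $s$ and $t$,
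$$\PP(\text{bad}\mid\mathbf Z)\leq n^8e^{(\alpha-\varepsilon)n}\tau n=n^{11}e^{(\alpha-\varepsilon)n}/d\to0 .$$

Suppose that the column is regular and not bad, and that its chain meets $\cF$. Its lowest and highest members in $\cF$ are $A(s)$ and $A(t)$ for some $s\leq t$ in $T$, and $I(s,t)\geq\alpha-2\varepsilon$. All its members in $\cF$ have sizes in $[(s-\varepsilon)n,(t+\varepsilon)n]$. The sum of $\psi(|A|/n)$ over them is therefore at most $n(w_\psi(\alpha-2\varepsilon)+4\varepsilon+o(1))$. For a bad or irregular column this sum is at most $2n$. Hence, uniformly over $\tau$-sparse $\cF$,
$$\sum_{A\in\cF}\lambda(A)\psi(|A|/n)\leq n\big(w_\psi(\alpha-2\varepsilon)+4\varepsilon+o_\PP(1)\big).$$
Since $(2ed\tau)^{\lambda(\cV)/\tau}\leq(2en^2)^{d/n}=e^{o(d)}$, Lemma~\ref{lem:cont} gives
$$\E[M_\psi\mid\mathbf Z]^{1/d}\leq n\big(w_\psi(\alpha-2\varepsilon)+4\varepsilon+o_\PP(1)\big).$$
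As $d\to\infty$, Markov's inequality transfers this bound to $M_\psi^{1/d}$. Finally, $w_\psi(\alpha-2\varepsilon)\to w_\psi(\alpha)$ as $\varepsilon\to0$, by compactness and the continuity of $I$.
\end{proof}

\section{Extending Theorem~\ref{thm:main} for Independent Coordinates}\label{sec:ext}

In this section the coordinates are i.i.d., so the $C_j$ are independent uniformly random chains. Put $N=\binom n{\lfloor n/2\rfloor}$. From the critical rate onward we have $w(\alpha)=0$, and~\eqref{eq:local} is no longer available. We use instead that $Q$ is itself MTP$_2$, through the FKG inequality~\cite{FKG}: increasing events are positively correlated under the uniform distribution on a finite distributive lattice.

\begin{theorem}\label{thm:collapse}
If $\liminf(\log d)/n\geq\log2$, then $Q(|K_1/n-\frac12|>\varepsilon)\to0$ for every $\varepsilon>0$. Hence, if $h\to0$, each $\hat f_m$ converges weakly to the point mass at $(F^{-1}(\frac12),\dots,F^{-1}(\frac12))$.
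\end{theorem}

\begin{proof}
Let $0<\varepsilon<\frac12$ and $k=\lfloor(\frac12-\varepsilon)n\rfloor$. Let $\cL$ be the family of all $k$-sets, so that $|\cL|\leq2^ne^{-2\varepsilon^2n}$. Put $d'=\min(d,n2^n)=2^{n+o(n)}$ and $\cP'=C_1\cup\dots\cup C_{d'}$. With high probability $\cP'=\cP$, because $n2^n$ chains cover $\cV$ except with probability at most $(2/e)^n$.

For $\cG\subseteq\cL$, let $\cG^\uparrow$ consist of all sets that contain a member of $\cG$. Writing $\mathrm{ac}$ for the number of antichains, define
$$\Lambda(\cG)=\log\mathrm{ac}(\cP')-\log\mathrm{ac}(\cP'\setminus\cG^\uparrow).$$
Then $e^{-\Lambda(\cG)}$ is the fraction of up-sets of $\cP'$ that contain $\cP'\cap\cG^\uparrow$. These events are increasing, so the FKG inequality gives $\Lambda(\cG\cup\cG')\leq\Lambda(\cG)+\Lambda(\cG')$.

The family $\cP'\setminus\cL^\uparrow$ has at most $n|\cL|$ members. The expected number of $\lfloor n/2\rfloor$-sets in $\cP'$ is $N(1-(1-1/N)^{d'})\geq\frac12\min(d',N)$, and these sets form an antichain. Therefore $\E\Lambda(\cL)\geq2^{n-o(n)}$.

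Fix $\delta>0$ and suppose that $|\cG|\geq\delta|\cL|$. Then $\cL$ is covered by $\lceil n/\delta\rceil$ images of $\cG$ under permutations of $[n]$, since random permutations fail with probability at most $2^ne^{-n}<1$. The law of $\cP'$ is invariant under permutations, so
$$\E\Lambda(\cG)\geq\frac{\E\Lambda(\cL)}{\lceil n/\delta\rceil}=:2\Delta,\qquad \Delta\geq2^{n-o(n)}.$$
Adding a chain multiplies a number of antichains by a factor between $1$ and $n$. Replacing one chain thus changes $\Lambda(\cG)$ by at most $2\log n$. By the bounded differences inequality~\cite{McD},
$$\PP(\Lambda(\cG)<\Delta)\leq\exp\Big(-\frac{\Delta^2}{2d'\log^2n}\Big)\leq\exp(-2^{n-o(n)}).$$
There are at most $2^{|\cL|}$ families $\cG$. With high probability, then, $\Lambda(\cG)\geq\Delta$ whenever $|\cG|\geq\delta|\cL|$. If also $\cP=\cP'$, the up-set $\cU$ of a uniform point of $\MM(X)$ satisfies
$$Q(|\cU\cap\cL|\geq\delta|\cL|)\leq2^{|\cL|}e^{-\Delta}\to0 .$$

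Since $d/|\cL|$ is exponentially large, Chernoff's bound shows that with high probability each member of $\cL$ lies on at most $2d/|\cL|$ chains. Moreover, $K_j\leq k$ holds exactly when $C_j(k)\in\cU$. Hence $\frac1d\sum_jQ(K_j\leq k)\leq2\delta+o_\PP(1)$. Exchangeability and $\delta\to0$ give $Q(K_1\leq k)\to0$. Replacing $X$ by $-X$ handles the upper tail. The last assertion follows from the consistency of sample quantiles.
\end{proof}

Passing to subsequences in Theorems~\ref{thm:main} and~\ref{thm:collapse}, we obtain a criterion valid for every sequence $d(n)$. For i.i.d.\ coordinates, $h\to0$ and $nh\to\infty$, \emph{the marginal $\hat f_m$ is $L^1$-consistent if and only if $\log d=o(n)$.}

We next refine Theorem~\ref{thm:main}(a) at both ends of its range. For $0\leq r\leq n-1$ put
$$q_r=\frac{\lfloor\frac{n+r}2\rfloor!\,\lceil\frac{n+r}2\rceil!}{n!\,r!},\qquad R=\min\{r\geq0:dq_r\geq1\}.$$
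The minimum exists because $q_{n-1}=1$. Let $(\Gamma_k)$ and $(\Gamma'_l)$ be the points of two independent Poisson processes of rate one on $(0,\infty)$, and put
$$\Psi(\gamma)=\E\prod_{k,l\geq1}\big(1-e^{-\Gamma_k\Gamma'_l/\gamma^2}\big),\qquad 0<\gamma<\infty.$$
Since $\Gamma_k/k\to1$ and $\Gamma'_l/l\to1$, we have $0<\Psi(\gamma)<1$. The limits at the endpoints are $\Psi(0)=1$ and $\Psi(\infty)=0$.

\begin{theorem}\label{thm:size}
Let the coordinates be i.i.d.
\begin{enumerate}
\item[(a)] If $d/\sqrt n\to\gamma\in[0,\infty]$, then $M/n^d\to\Psi(\gamma)$.
\item[(b)] If $d=o(N/n^r)$ for every fixed $r$, then $M^{1/d}/R\to1$.
\item[(c)] If $N/n^r\ll d\ll N/n^{r-1}$ for a fixed integer $r\geq1$, then $M^{1/d}\to r+1$.
\item[(d)] If $d/N\to c\in(0,\infty]$, then $(\log_2M)/N\to1-e^{-c}$.
\end{enumerate}
\end{theorem}

So the order $n^d$ proposed in~\cite{RSTU,ZR} is correct in this model exactly for $d=O(\sqrt n)$. As $d$ approaches $N$, the number $M^{1/d}$ of choices per coordinate descends through the integers $\dots,4,3,2$. The proof is in Appendix~\ref{app:size}.

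\section{Conclusion}\label{sec:concl}

We have shown that the points added by the min-max closure move the estimator away from the tails, by an amount governed by $(\log d)/n$. The dependence in the data survives only through the choice of the window. For independent coordinates the limit of the marginals is now known for every growth rate of $d$. For dependent coordinates our description stops at the critical rate.

\begin{question}
What is the limit of $\hat f_m$ for dependent coordinates when $\alpha\geq\alpha_c$? Below $\alpha_c$, how does the estimator divide its mass if there are several windows?
\end{question}

Theorem~\ref{thm:size} omits the transitions $d\asymp N/n^r$ with $r\geq1$. There its proof gives only $r+1-o_\PP(1)\leq M^{1/d}\leq r+2+o_\PP(1)$.

\begin{problem}
Find the limit of $M^{1/d}$ for independent coordinates when $dn^r/N\to c\in(0,\infty)$ and $r\geq1$.
\end{problem}

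\appendix

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

\begin{proof}[Proof of part (a)]
The ratio $M/n^d$ cannot increase when a column is added, so it suffices to treat $0<\gamma<\infty$. Let $K$ be uniform on $[n]^d$ and independent of the sample, so that $\E M/n^d=\PP(K\in\MM(X))$. Put $A_j=C_j(K_j)$ and $B_j=[n]\setminus C_j(K_j-1)$. By~\eqref{eq:member}, we need $A_j\cap B_{j'}\neq\emptyset$ for all $j\neq j'$.

The points $u_j=|A_j|/\sqrt n$ and the points $v_j=|B_j|/\sqrt n$ converge jointly to two independent Poisson processes of rate $\gamma$. The probability that one of them lies in $[0,\eta]$ is at most $2\gamma\eta+o(1)$. Given $K$, the sets $A_j$ and $B_{j'}$ are disjoint with probability at most $e^{-u_jv_{j'}}$. So the expected number of disjoint pairs with $\min(u_j,v_{j'})>\eta$ and $\max(u_j,v_{j'})>H$ is at most
$$2\gamma^2\int_H^\infty\!\!\int_\eta^\infty e^{-uv}\,dv\,du+o(1).$$
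The integral tends to $0$ as $H\to\infty$.

Now consider the sets $A_j$ with $u_j\leq H$ and the sets $B_j$ with $v_j\leq H$. Their number is tight, and for large $n$ they come from distinct columns. Given $K$, they are therefore independent uniform subsets of prescribed sizes $O(\sqrt n)$. By the method of factorial moments, the variables $|A_j\cap B_{j'}|$ are asymptotically independent Poisson variables with means $u_jv_{j'}$. Here the terms in which one element serves two different pairs contribute $O(n^{-1/2})$, since that element must lie in at least three of the sets. Letting $H\to\infty$ and then $\eta\to0$ gives $\E M/n^d\to\Psi(\gamma)$.

For the second moment, take two independent copies of $K$. With high probability the columns relevant to the two copies at level $H$ are all different. The same argument gives $\E(M/n^d)^2\to\Psi(\gamma)^2$, and Chebyshev's inequality finishes the proof.
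\end{proof}

For the other parts we take $\psi\equiv1$, so that $M=W(\cV)$, and we note that $\lambda(A)=1/\binom n{|A|}$. For $a\leq b$, a uniform $a$-set lies in a given $b$-set with probability
$$q(a,b)=\frac{b!\,(n-a)!}{n!\,(b-a)!}.$$
Its minimum over $b-a=r$ is $q_r$. Furthermore $q_0=1/N$ and
\begin{equation}\label{eq:ratio}
\frac{q_{k+1}}{q_k}=\frac{\lfloor(n+k)/2\rfloor+1}{k+1}\geq\frac12+\frac n{2(k+1)}\geq1 .
\end{equation}
In particular, $q_r\asymp n^r/N$ for fixed $r$.

\begin{lemma}\label{lem:layers}
Let $1\leq r\leq n-1$, where $r$ may depend on $n$.
\begin{enumerate}
\item[(i)] If $dq_{r-1}\log(r+1)\to0$, then $M^{1/d}\geq(1-o_\PP(1))(r+1)$.
\item[(ii)] Let $0<\varepsilon<1$, let $\cF$ be $\varepsilon q_r$-sparse, and put $Y_j=|C_j\cap\cF|$. Then $\E(Y_j-r)_+\leq\varepsilon\lambda(\cF)$ and $\lambda(\cF)\leq r/(1-\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $b=\lfloor(n+r-1)/2\rfloor$ and $a=b-r+1$. Then $1\leq a\leq b\leq n-1$ and $q(a,b)=q_{r-1}$. Let $J$ be the set of $j$ such that $C_j(a)\not\subseteq C_{j'}(b)$ for all $j'\neq j$. Every vector in $\{a,\dots,b+1\}^J$ satisfies~\eqref{eq:member} on $J$, so $M\geq(r+1)^{|J|}$. Since $\E(1-|J|/d)\leq dq_{r-1}$, the claim follows.

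(ii) A uniform chain passes through both $A\subseteq B$ with probability $\lambda(A)\lambda(B)/q(|A|,|B|)$. The chain $C_j$ contains at least $(Y_j-r)_+$ pairs from $\cF$ whose sizes differ by $r$ or more, and $q(|A|,|B|)\geq q_r$ for each of them. By~\eqref{eq:sparse}, $q_r\E(Y_j-r)_+\leq\varepsilon q_r\lambda(\cF)$. The second inequality follows from $\E Y_j=\lambda(\cF)$.
\end{proof}

\begin{proof}[Proof of part (b)]
The hypothesis implies $R\to\infty$. Fix $0<\varepsilon<\frac14$. The ratio~\eqref{eq:ratio} is at least $1+\varepsilon/2$ whenever $k+1\leq(1-\varepsilon)n$.

For the lower bound take $r=\lfloor(1-2\varepsilon)R\rfloor$. Since $dq_{R-1}<1$ and $R\leq n$, we get $dq_{r-1}\leq(1+\varepsilon/2)^{-\varepsilon R}$. So Lemma~\ref{lem:layers}(i) applies.

For the upper bound take $r=\lceil(1+\varepsilon)R\rceil$. If $r>(1-\varepsilon)n$, then $M^{1/d}\leq n\leq r/(1-\varepsilon)$. Otherwise
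$$dq_r\geq\max\{1+\varepsilon/2,\ n/(2r)\}^{\varepsilon R}.$$
This grows faster than every power of $n$: use the first term when $R\geq\sqrt n$, and the second when $R<\sqrt n$. Lemma~\ref{lem:cont} with $\tau=\varepsilon q_r$ and Lemma~\ref{lem:layers}(ii) now give
\begin{equation}\label{eq:EM}
\E M\leq e^{o(d)}\Big(1+\frac r{1-\varepsilon}\Big)^d .
\end{equation}
Here $d\geq dq_r\to\infty$. We conclude by applying Markov's inequality and letting $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of part (c)]
Since $dq_{r-1}\to0$, Lemma~\ref{lem:layers}(i) gives the lower bound. For the upper bound we use only that $dq_r\to\infty$. Apply Lemma~\ref{lem:cont}(ii) to $\cV$ with $\tau_1=q_{r+2}/2$. As $d\tau_1\gg n^2$, this costs a factor $e^{o(d)}$, and it leaves families with $\lambda(\cF)\leq2(r+2)$. Apply it again to these families with $\tau_2=\varepsilon q_r$. As $\lambda(\cF)$ is bounded and $d\tau_2\to\infty$, the cost is again $e^{o(d)}$. Lemmas~\ref{lem:cont}(iii) and~\ref{lem:layers}(ii) then give~\eqref{eq:EM}, and we conclude as before.
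\end{proof}

\begin{proof}[Proof of part (d)]
The family $\cP$ contains $(1-e^{-c}+o_\PP(1))N$ sets of size $\lfloor n/2\rfloor$, which gives the lower bound.

For the upper bound, fix $0<\varepsilon<\frac12$ and apply Lemma~\ref{lem:cont}(i) twice, with $\tau_1=q_3/2$ and $\tau_2=\varepsilon q_1$. The two subfamilies $\cS$ have sizes at most $n/\tau_1$ and $6/\tau_2$, both $O(N/n)$. Since $2^n=O(\sqrt nN)$, they can be chosen in $e^{o(N)}$ ways. Thus $M\leq e^{o(N)}\max W(\cF)$, where $\cF$ ranges over a deterministic list of $e^{o(N)}$ families that are $\tau_2$-sparse. Each of them has $\lambda(\cF)\leq1/(1-\varepsilon)$ and $\E(Y_j-1)_+\leq2\varepsilon$. If $c=\infty$, the bound $|\cF|\leq N\lambda(\cF)$ suffices.

Let $c<\infty$, and let $D$ be the number of distinct sets that occur as the lowest member of $\cF$ on some chain. To specify an antichain in $\cP\cap\cF$, we list which of these sets it contains, and at most one higher member of $\cF$ on each chain. Hence
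$$W(\cF)\leq2^D\prod_j\big(1+(Y_j-1)_+\big).$$
By Markov's inequality, the product exceeds $e^{3\varepsilon d}$ with probability at most $e^{-\varepsilon d}$. Since $\lambda(A)\geq1/N$ and $x\mapsto1-(1-x)^d$ is concave,
$$\E D\leq\sum_{A\in\cF}\big(1-(1-\lambda(A))^d\big)\leq N\lambda(\cF)\big(1-(1-1/N)^d\big).$$
Replacing one chain changes $D$ by at most $1$, so $\PP(D>\E D+\varepsilon d)\leq e^{-2\varepsilon^2d}$. Because $d\asymp N$, both estimates hold with high probability for all $\cF$ on the list at once. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

\begin{proof}
Independent coordinates have the same function $I$ as the Gaussian with $\rho=0$, and the case $\alpha=0$ is trivial. So let $0<\alpha<\alpha_c$, and write $X_{ij}=\sqrt\rho\,Z_i+\sqrt{1-\rho}\,\xi_{ij}$ with independent standard Gaussians. Let $\Phi$ and $\phi$ be their distribution function and density.

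Fix $l>0$ and put $g(\mu)=\iota(\Phi(\mu-l),\Phi(\mu+l))$. This function is even, because $\iota(1-b,1-a)=\iota(a,b)$. We claim that it is nonincreasing for $\mu\geq0$. Put
$$x=\mu-l,\quad y=\mu+l,\quad a=\Phi(x),\quad b=\Phi(y),\quad u=\frac{1-b}{1-a},\quad v=\frac ab .$$
By~\eqref{eq:deriv},
$$g'(\mu)=\phi(x)\,u\,k(u)-\phi(y)\,v\,k(v),\qquad\text{where } k(u)=-\frac{\log(1-u)}u .$$
Since $|x|\leq y$, we have $b(1-b)\leq a(1-a)$, that is, $u\leq v$. As $k$ is increasing, $k(u)\leq k(v)$.

The hazard rate $H=\phi/(1-\Phi)$ is convex~\cite{Sam}. Therefore
$$\frac{\phi(x)}{\Phi(x)(1-\Phi(x))}=H(x)+H(-x)$$
is even and convex, and so it is nondecreasing in $|x|$. This says that $\phi(x)u\leq\phi(y)v$. The two inequalities give $g'(\mu)\leq0$, as claimed.

Now let $[\Phi(x_0),\Phi(y_0)]$ be a window, where $-\infty<x_0<y_0<\infty$. Taking $l=(y_0-x_0)/(2\sqrt{1-\rho})$, we have
$$I(\Phi(x_0),\Phi(y_0))=\E\,g\Big(\frac{(x_0+y_0)/2-\sqrt\rho\,Z}{\sqrt{1-\rho}}\Big).$$
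The superlevel sets of $g$ are centered intervals. Hence translating $[x_0,y_0]$ to have center $0$ does not decrease this expectation. The translation strictly increases $\Phi(y_0)-\Phi(x_0)$ unless the interval was already centered. So every window has the form $[s,1-s]$. Its maximality forces $I(s,1-s)=\alpha$, and this equation determines $s$ by strict monotonicity.
\end{proof}

\end{document}
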